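# A Short Proof of the Threshold for Support Sets in Random Binary Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many sets of $K$ attributes, out of $n$, separate $m_T$ random positive examples from $m_F$ random negative ones. Boros, Horiyama, Ibaraki, Makino and Yagiura proved that the expected number of such sets can equal one only if $m_Tm_F=(1+o(1))2^K\ln\binom nK$, provided that both sample sizes are $o(2^{3K/5})$. We obtain their theorem from a single count, by comparing the positive and negative examples one pair at a time. The proof uses no concentration inequality and has no parameter to tune. It also works under the weaker assumption that the sample sizes are $o(2^K)$.

## 1 Introduction

We are concerned with data sets $(T,F)$, where $T$ and $F$ collect the positive and the negative examples of some phenomenon, recorded as vectors in $\{0,1\}^n$. Write $V=\{1,\dots,n\}$ for the set of attributes, and $T[S]$ and $F[S]$ for the projections of $T$ and $F$ on $S\subseteq V$. Following [4], we call $S$ a *support set* when

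$$T[S]\cap F[S]=\emptyset .$$

The attributes in a support set suffice to tell the two classes apart, but they may do so by accident. For example, if many symptoms are recorded for only a few patients, then some short list of symptoms is likely to separate the sick from the healthy even if none of them is related to the disease.

Boros, Horiyama, Ibaraki, Makino and Yagiura [2] determined how much data is needed to make such accidents rare. Let $X(K)$ be the number of support sets of size $K$ when $m_T$ positive and $m_F$ negative examples are drawn at random. The main theorem of their probabilistic analysis [2, Theorem 3] says that, if $m_T=o(2^{3K/5})$ and $m_F=o(2^{3K/5})$ as $K\to\infty$, then

$$\mathbf E(X(K))=1\quad\Longrightarrow\quad m_Tm_F=2^K\ln\binom nK\,(1+o(1)). \tag{1}$$

This theorem is our subject; the algorithmic results of [2] are independent of it. (There is also a journal version [3], whose full text we have not consulted. All comparisons below are with [2].)

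The proof in [2] passes through four lemmas and two auxiliary theorems. The number of distinct vectors in $T[S]$ is coupled with a sum of independent indicators, and the Chernoff bound is applied to that sum. A deviation parameter is then chosen to balance two error terms, and a separate argument supplies the bound in the other direction. In Section 2 we replace these steps by the computation of one conditional probability, which gives both directions at once. Section 3 draws some numerical consequences.

For a fixed $S$, the question is the birthday problem with two types of balls [7]. Equivalently, it asks whether a random coloring of a complete bipartite graph with $2^K$ colors is proper. Multiplying conditional probabilities is the classical approach to birthday problems, and doing so edge by edge is a standard way of counting colorings (see e.g. [6]). The closest argument we know is that of Csikvári and Lin [5, Theorem 1.1 and Corollary 1.2]. By exchanging two colors, they bound each factor from one side, and obtain the lower bound of our Lemma 1 for every bipartite graph. For $m_T=m_F=o(2^K)$, two-sided estimates also follow from a result of Abért and Hubai [1] (see [5, Remark 2.1]), which rests on Sokal's theorem on the zeros of chromatic polynomials [8]. What we add is the observation that, when the edges of a complete bipartite graph are taken in lexicographic order, a direct count bounds each factor from both sides. None of the cited results is used in our proofs.

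## 2 Probabilistic analysis

In this section we give the complete proof of (1). The model is that of [2]: the $m_T\ge1$ positive and $m_F\ge1$ negative examples are independent and uniform in $\{0,1\}^n$, so repetitions may occur. For $1\le K\le n$, put

$$N=2^K,\qquad \varepsilon=\frac{m_T+m_F}{N}.$$

Fix $S\subseteq V$ with $|S|=K$. The projections $a_1,\dots,a_{m_T}$ of the positive examples and $b_1,\dots,b_{m_F}$ of the negative examples are independent and uniform in a set of $N$ vectors. The probability that $S$ is a support set is

$$p=\mathbf{Prob}(a_i\ne b_j\text{ for all } i,j).$$

It depends on neither $S$ nor $n$, and linearity of expectation gives

$$\mathbf E(X(K))=\binom nK\,p. \tag{2}$$

**Lemma 1** *We have*

$$\left(1-\frac1N\right)^{m_Tm_F}\le\ p\ \le\left(1-\frac{1-\varepsilon}{N}\right)^{m_Tm_F}.$$

**Proof:** Test the conditions $a_i\ne b_j$ one at a time, in lexicographic order of $(i,j)$. Let $q_{ij}$ be the probability that test $(i,j)$ fails, given that all earlier tests succeed (an event of positive probability, since $N\ge2$). Then $p=\prod_{i,j}(1-q_{ij})$, so it suffices to show that $(1-\varepsilon)/N\le q_{ij}\le 1/N$.

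Condition on the success of the earlier tests, and also on the values of all vectors other than $a_i$ and $b_j$. The sets

$$A=\{a_1,\dots,a_{i-1}\},\qquad B=\{b_1,\dots,b_{j-1}\}$$

are disjoint, because their members have already been tested against each other. The earlier tests that involve $a_i$ or $b_j$ say exactly that $a_i\notin B$ and $b_j\notin A$. Hence $(a_i,b_j)$ is uniform over $(N-|B|)(N-|A|)$ pairs, of which $N-|A|-|B|$ have equal entries. The test therefore fails with probability

$$\frac{N-|A|-|B|}{(N-|A|)(N-|B|)}=\frac1N\left(1-\frac{|A|}{N-|A|}\cdot\frac{|B|}{N-|B|}\right). \tag{3}$$

The left side is at least $(N-m_T-m_F)/N^2=(1-\varepsilon)/N$, and the right side is at most $1/N$. Averaging over the values of the other vectors gives the same bounds for $q_{ij}$. ■

The threshold now follows by taking logarithms.

**Theorem 1** *Let $K\to\infty$, with $m_T=o(2^K)$, $m_F=o(2^K)$ and arbitrary $n\ge K$. Then*

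$$\ln\mathbf E(X(K))=\ln\binom nK-(1+o(1))\,\frac{m_Tm_F}{2^K}. \tag{4}$$

*In particular, the implication* (1) *holds.*

**Proof:** Lemma 1 and the inequality $\ln(1+x)\le x$, used with $x=-(1-\varepsilon)/N$ and with $x=1/(N-1)$, give

$$(1-\varepsilon)\,\frac{m_Tm_F}{N}\ \le\ -\ln p\ \le\ \frac{m_Tm_F}{N-1}. \tag{5}$$

Since $\varepsilon\to0$ and $N\to\infty$, both ends are $(1+o(1))m_Tm_F/N$, and (4) follows from (2). If $\mathbf E(X(K))=1$, the left side of (4) is zero, which gives (1). ■

Sample sizes that are $o(2^{3K/5})$ are also $o(2^K)$, so Theorem 1 contains [2, Theorem 3] in full.

## 3 Numerical results

The identity (3) also locates the threshold for given $n$ and $K$. To state the bounds, let

$$L=\ln\binom nK,\qquad g(m)=\sum_{k=0}^{m-1}\frac{k}{N-k}\quad(1\le m\le N).$$

**Theorem 2** *If $m_Tm_F\le(N-1)L$, then $\mathbf E(X(K))\ge1$. If $m_T,m_F\le N$ and $m_Tm_F-g(m_T)g(m_F)>NL$, then $\mathbf E(X(K))<1$.*

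**Proof:** By (2), we have $\mathbf E(X(K))\ge1$ if and only if $-\ln p\le L$. The first claim thus follows from (5). For the second, we use $|A|\le i-1$ and $|B|\le j-1$ in the right side of (3). As $x/(N-x)$ increases on $[0,N)$, we get

$$-\ln p\ \ge\ \sum_{i,j}q_{ij}\ \ge\ \frac1N\sum_{i,j}\left(1-\frac{i-1}{N-i+1}\cdot\frac{j-1}{N-j+1}\right)=\frac{m_Tm_F-g(m_T)g(m_F)}{N}>L .$$

■

Table 1 applies Theorem 2, with $m_T=m_F=m$, to four of the cases tabulated in [2]. Since $\mathbf E(X(K))$ is nonincreasing in $m$, it is at least one for all $m\le\mathrm{LB}$ and below one for all $m\ge\mathrm{UB}$. In three of the four cases the bounds are consecutive integers, so the crossing point is determined exactly.

Table 1: Bounds on the sample size at which $\mathbf E(X(K))$ falls below one.

| $n$ | $K$ | $L$ (rounded) | $g(\mathrm{UB})$ at most | LB | UB | LB in [2] | UB in [2] |
|---|---|---|---|---|---|---|---|
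| 10 | 5 | 5.5294 | 4.03 | 13 | 14 | 11 | 30 |
| 40 | 6 | 15.1606 | 15.07 | 30 | 35 | 27 | $\infty$ |
| 20 | 10 | 12.1268 | 6.81 | 111 | 112 | 108 | 134 |
| 1000 | 20 | 95.6282 | 48.3 | 10013 | 10014 | 9989 | 10408 |

## 4 Conclusion and discussion

We have shown that each comparison of a positive with a negative example fails with probability $(1+o(1))2^{-K}$, even after conditioning on the success of all earlier comparisons. This accounts for the threshold of [2], with no need to control how many distinct vectors the samples contain. We close with two remarks.

1. The hypothesis $o(2^K)$ cannot be relaxed to $O(2^K)$ in (4). If some fixed attribute of $S$ equals 1 on all positive examples and 0 on all negative ones, then $S$ is a support set. Hence $p\ge2^{-m_T-m_F}$. For $m_T=m_F=2N$ this gives $-\ln p\le4N\ln2$, whereas $m_Tm_F/N=4N$.

2. The estimate of $p$ on which the original proof is based, namely $p\le(2+o(1))e^{-m_Tm_F/N}$ for sample sizes $o(N^{3/5})$ [2, Lemma 4], is recovered in a sharper form. If both sample sizes are $o(N^{2/3})$, then both ends of (5) equal $m_Tm_F/N+o(1)$, and so $p=(1+o(1))e^{-m_Tm_F/N}$.

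## References

[1] M. Abért and T. Hubai, Benjamini–Schramm convergence and the distribution of chromatic roots for sparse graphs, *Combinatorica*, 35 (2015) 127–151.

[2] E. Boros, T. Horiyama, T. Ibaraki, K. Makino and M. Yagiura, Finding small sets of essential attributes in binary data, DIMACS Technical Report 2000-10, 2000.

[3] E. Boros, T. Horiyama, T. Ibaraki, K. Makino and M. Yagiura, Finding essential attributes from binary data, *Annals of Mathematics and Artificial Intelligence*, 39 (2003) 223–257.

[4] Y. Crama, P. L. Hammer and T. Ibaraki, Cause-effect relationships and partially defined Boolean functions, *Annals of Operations Research*, 16 (1988) 299–326.

[5] P. Csikvári and Z. Lin, Sidorenko's conjecture, colorings and independent sets, *Electronic Journal of Combinatorics*, 24 (2017); arXiv:1603.05888.

[6] M. Jerrum, A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph, *Random Structures and Algorithms*, 7 (1995) 157–165.

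[7] K. Nishimura and M. Sibuya, Occupancy with two types of balls, *Annals of the Institute of Statistical Mathematics*, 40 (1988) 77–91.

[8] A. D. Sokal, Bounds on the complex zeros of (di)chromatic polynomials and Potts-model partition functions, *Combinatorics, Probability and Computing*, 10 (2001) 41–77.
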